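\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\lams}{\boldsymbol{\lambda}_{\vec{s}}}

\begin{document}

\title{A Short Proof of the Threshold Structure for Power Allocation over Two Identical Gilbert-Elliott Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit discounted throughput maximization over two independent, identical Gilbert-Elliott channels with nonnegative correlation in time. In each slot a transmitter either bets its whole power on one channel or splits it evenly, and it observes only the channels it uses. A good channel carries $R_h$ bits at full power and $R_l$ bits at half power, where $R_l<R_h<2R_l$. Tang, Mansourifard and Krishnamachari found that two thresholds describe an optimal policy at all beliefs that can occur after the first slot. We derive their theorem from one identity, obtained by conditioning on the true channel states in the first slot. The proof needs neither value iteration nor a convexity property of the value function. We also determine exactly when splitting the power is optimal at all of these beliefs.
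\end{abstract}

\section{Introduction}

When a transmitter spreads its power over channels with memory, each allocation decides both how much is sent now and how much is known later. Tang, Mansourifard and Krishnamachari \cite{tang2012} isolated this tradeoff in a model with two identical Gilbert-Elliott channels and three actions: bet on channel 1, bet on channel 2, or balance the power between them. After one slot the transmitter's belief stays on the boundary of a square. Their main result \cite[Theorem~6]{tang2012} is that two thresholds specify an optimal policy on this boundary. Its proof is preceded by five lemmas and five theorems, which concern affinity, convexity and symmetry of value functions, contiguity and symmetry of decision regions, and the exclusion of one bet from each side.

Several neighboring problems have been studied. In \cite{laourine2010}, Laourine and Tong obtain threshold policies for a single channel. In \cite{jiang2012}, the two-channel model is given penalties and an idle action, and in \cite{li2013} it is extended to more channels. The last two papers follow the route of \cite{tang2012}, and we know of no shorter proof in the literature. That route starts from an affinity lemma which is false in general for the model of \cite{tang2012} (Section~\ref{sec:further}). It can be repaired by using convexity of the value function in each coordinate, which is quoted in \cite{jiang2012} and proved by induction on the horizon in \cite{li2013}. Convexity is then applied once to get contiguity and again to exclude a bet.

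In this paper, we replace these steps by a single subtraction. We compare the balanced action with one fixed plan of future actions at a time. Along a side of the square, each comparison is a linear inequality in one variable, and it holds where the two beliefs are equal. The thresholds are endpoints of the solution sets. Our contributions are: (1) a short, self-contained proof of the threshold theorem under the assumptions of \cite{tang2012}, and (2) under the same assumptions, a closed-form test that separates the zero-threshold and two-threshold cases, which are distinguished in \cite{tang2012} by simulation.

The ideas that we combine are classical. The value of a fixed plan is linear in the prior \cite{smallwood1973}. Extra information cannot hurt \cite{blackwell1953}, so a more informative action is preferable whenever its immediate reward is no smaller \cite[Sec.~8.6]{krishnamurthy2015}. An action whose value is linear has a convex decision region, as in sequential testing \cite{arrow1949}; see also \cite{lovejoy1987}. None of these results is assumed below.

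\section{Problem Formulation}

\subsection*{A. Channel model and assumptions}

The model is that of \cite{tang2012}. In slot $t=0,1,\dots$, channel $i\in\{1,2\}$ has state $G_{i,t}=1$ (good) or $G_{i,t}=0$ (bad). The channels are independent Markov chains, unaffected by the transmitter, with
\[
\Pr[G_{i,t+1}=1\mid G_{i,t}=k]=\lambda_k,\qquad 0\le\lambda_0\le\lambda_1\le1 .
\]
The initial \emph{belief} is $\vec{p}=(p_1,p_2)\in[0,1]^2$, where $p_i=\Pr[G_{i,0}=1]$. Thus the state in slot 0 equals $\vec{s}=(s_1,s_2)\in\{0,1\}^2$ with probability
\begin{equation}\label{eq:mu}
\mu_{\vec{p}}(\vec{s})=\prod_{i=1}^{2}\bigl[s_ip_i+(1-s_i)(1-p_i)\bigr].
\end{equation}
Given $\vec{s}$, the process from slot 1 onward is the same model with initial belief $\lams=(\lambda_{s_1},\lambda_{s_2})$.

\subsection*{B. Power allocation strategies}

The \emph{balanced} action $B_b$ uses both channels and sends $R_l$ bits on each one that is good. The \emph{bet} $B_i$ uses channel $i$ alone and sends $R_h$ bits if it is good. A bad channel carries nothing, and $R_l<R_h<2R_l$. At the end of a slot, feedback reports the states of exactly those channels that were used. The expected immediate rewards are
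\[
g_{B_b}(\vec{p})=R_l(p_1+p_2),\qquad g_{B_i}(\vec{p})=R_hp_i .
\]
As in \cite[Lemma~5]{tang2012}, a bet on the less promising channel brings no immediate gain: if $\{i,j\}=\{1,2\}$ and $p_i\le p_j$, then
\begin{align}
g_{B_b}(\vec{p})-g_{B_i}(\vec{p})&=R_lp_j-(R_h-R_l)p_i\nonumber\\
&\ge(2R_l-R_h)p_j\ge0 .\label{eq:myopic}
\end{align}

\subsection*{C. POMDP formulation}

This is a partially observable Markov decision process (POMDP), and we recall its standard description. A \emph{plan} $\sigma$ prescribes an action for every possible history of feedback. Let $V^\sigma(\vec{p})$ be the expected number of bits that it sends from initial belief $\vec{p}$, discounted by a factor $\beta\in[0,1)$ per slot. Let $V(\vec{p})$ be the supremum of $V^\sigma(\vec{p})$ over all plans, and $V_a(\vec{p})$ the supremum over plans with first action $a$. Then $V=\max_aV_a$, and $a$ is \emph{optimal at} $\vec{p}$ if $V_a(\vec{p})=V(\vec{p})$.

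After one slot, the belief of a used channel is $\lambda_0$ or $\lambda_1$, according to the feedback. That of an unused channel $i$ is $\lambda_0+(\lambda_1-\lambda_0)p_i$. The new belief $\vec{p}'$ therefore lies on the boundary of the square $[\lambda_0,\lambda_1]^2$. The rest of a plan can be chosen separately for each value of the feedback, so $V_a(\vec{p})=g_a(\vec{p})+\beta E[V(\vec{p}')\mid\vec{p},a]$. Since $B_b$ reveals the whole state,
\begin{equation}\label{eq:vb}
V_{B_b}(\vec{p})=g_{B_b}(\vec{p})+\beta\sum_{\vec{s}}\mu_{\vec{p}}(\vec{s})V(\lams).
\end{equation}

A \emph{policy} $\pi$ maps beliefs to actions, and so generates a plan from each initial belief. If it selects an optimal action at every belief, then it is optimal, meaning that its value $V^\pi$ equals $V$. Indeed, the bounded function $h=V-V^\pi$ then satisfies $h(\vec{p})=\beta E[h(\vec{p}')\mid\vec{p},\pi(\vec{p})]$, which forces $h=0$.

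\section{Structure of the Optimal Policy}

\subsection*{A: Properties of the value of a plan}

\begin{lem}\label{lem:plan}
Let $\sigma$ be a plan with first action $a$, and put $D_\sigma=V_{B_b}-V^\sigma$. Then $D_\sigma(p_1,p_2)$ is affine in $p_1$ for each fixed $p_2$, and $D_\sigma\ge g_{B_b}-g_a$.
\end{lem}
\begin{proof}
Condition on the true state $\vec{s}$ in slot 0, whether or not $a$ reveals all of it. This fixes the first feedback, so from slot 1 onward $\sigma$ acts as a plan $\sigma_{\vec{s}}$ that does not depend on $\vec{p}$. Hence
\[
V^\sigma(\vec{p})=g_a(\vec{p})+\beta\sum_{\vec{s}}\mu_{\vec{p}}(\vec{s})V^{\sigma_{\vec{s}}}(\lams).
\]
Subtracting this from (\ref{eq:vb}) gives
\begin{align}
D_\sigma(\vec{p})={}&g_{B_b}(\vec{p})-g_a(\vec{p})\nonumber\\
&+\beta\sum_{\vec{s}}\mu_{\vec{p}}(\vec{s})\bigl[V(\lams)-V^{\sigma_{\vec{s}}}(\lams)\bigr].\label{eq:key}
\end{align}
The four brackets are constants, and they are nonnegative by the definition of $V$. The rewards and the weights (\ref{eq:mu}) are affine in $p_1$. Both claims follow.
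\end{proof}

\subsection*{B: Properties of the decision regions}

\begin{lem}\label{lem:interval}
For each $y\in[0,1]$, the set
\[
I(y)=\{x\in[0,1]: B_b\text{ is optimal at }(x,y)\}
\]
is a closed interval containing $y$. The only optimal action at $(x,y)$ is $B_1$ if $x>\max I(y)$, and $B_2$ if $x<\min I(y)$.
\end{lem}
\begin{proof}
By definition, $x\in I(y)$ if and only if $D_\sigma(x,y)\ge0$ for every plan $\sigma$. By Lemma~\ref{lem:plan} and (\ref{eq:myopic}), each of these conditions is a linear inequality in $x$ that holds at $x=y$. So $I(y)$ is an intersection of closed intervals containing $y$, and is itself such an interval.

If $x>\max I(y)$, then $x>y$, so Lemma~\ref{lem:plan} and (\ref{eq:myopic}) give $D_\sigma(x,y)\ge0$ for every plan starting with $B_2$. Thus $V_{B_2}\le V_{B_b}<V$ at $(x,y)$, which leaves only $B_1$. If $x<\min I(y)$, the same argument leaves only $B_2$.
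\end{proof}

\subsection*{C: The threshold structure}

\begin{thm}[{\cite[Theorem~6]{tang2012}}]\label{thm:structure}
Let $0\le\lambda_0\le\lambda_1\le1$, $R_l<R_h<2R_l$ and $0\le\beta<1$. There are thresholds $\rho_1,\rho_2\in[\lambda_0,\lambda_1]$ and an optimal policy $\pi^*$ such that\footnote{The last range in (d) is misprinted in \cite{tang2012} as $\lambda_0\ge p_2<\rho_1$. It is derived there as the mirror image of (b), which is the form stated here.}
\begin{align}
\pi^*(p_1,\lambda_0)&=\begin{cases}B_b,&\lambda_0\le p_1\le\rho_1,\\ B_1,&\rho_1<p_1\le\lambda_1,\end{cases}\tag{a}\\
\pi^*(p_1,\lambda_1)&=\begin{cases}B_b,&\rho_2\le p_1\le\lambda_1,\\ B_2,&\lambda_0\le p_1<\rho_2,\end{cases}\tag{b}\\
\pi^*(\lambda_0,p_2)&=\begin{cases}B_b,&\lambda_0\le p_2\le\rho_1,\\ B_2,&\rho_1<p_2\le\lambda_1,\end{cases}\tag{c}\\
\pi^*(\lambda_1,p_2)&=\begin{cases}B_b,&\rho_2\le p_2\le\lambda_1,\\ B_1,&\lambda_0\le p_2<\rho_2.\end{cases}\tag{d}
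\end{align}
\end{thm}
\begin{proof}
Let $\pi^*$ choose $B_b$ wherever it is optimal, and elsewhere bet on the channel with the larger belief. By Lemma~\ref{lem:interval}, this policy is well defined and optimal, and it satisfies (a) and (b) with
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_1&=\min\{\lambda_1,\ \max I(\lambda_0)\},\\
\rho_2&=\max\{\lambda_0,\ \min I(\lambda_1)\}.
\end{aligned}
\end{equation}
Exchanging the names of the two identical channels changes neither the problem nor the rule defining $\pi^*$. It turns (a) into (c) and (b) into (d).
\end{proof}

\section{Further Properties of the Thresholds}\label{sec:further}

The proof of the main theorem is complete. We now add three observations, keeping the assumptions of Theorem~\ref{thm:structure} and the thresholds (\ref{eq:rho}). The first shows that (a)--(d) describe every optimal policy, apart from possible ties at the thresholds.

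\begin{prop}\label{prop:unique}
On each side of the square, the action given by Theorem~\ref{thm:structure} is the only optimal one, except possibly at the threshold of that side.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:interval} and symmetry, only the balanced parts of (a) and (b) remain. If $p_2\in\{0,1\}$, the state of channel 2 is already known, so $B_1$ and $B_b$ lead to the same next belief. Hence
\begin{equation}\label{eq:known}
V_{B_1}-V_{B_b}=g_{B_1}-g_{B_b}\quad\text{when }p_2\in\{0,1\}.
\end{equation}
As $R_h>R_l$, this gives $I(0)=\{0\}$.

Let $(y,\rho)$ be $(\lambda_0,\rho_1)$ or $(\lambda_1,\rho_2)$. If $y=0$, the balanced part is the threshold point alone. Suppose $y>0$, and let $\sigma$ start with a bet. By Lemma~\ref{lem:plan} and (\ref{eq:myopic}), the affine function $D_\sigma(\cdot,y)$ is at least $(2R_l-R_h)y$ at $y$. It is nonnegative at $\rho\in I(y)$. At $x=cy+(1-c)\rho$ with $0<c\le1$, it is therefore at least $c(2R_l-R_h)y>0$. This bound does not depend on $\sigma$, so neither bet is optimal at $(x,y)$.
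\end{proof}

The simulations in \cite{tang2012} show a zero-threshold structure, in which $B_b$ is used on all four sides, and a two-threshold structure, in which every side contains a bet. Which one occurs does not depend on $\beta$.

\begin{prop}\label{prop:zero}
If
\begin{equation}\label{eq:zero}
(R_h-R_l)\lambda_1\le R_l\lambda_0,
\end{equation}
then $\rho_1=\lambda_1$ and $\rho_2=\lambda_0$. Otherwise $\rho_1<\lambda_1$ and $\rho_2>\lambda_0$.
\end{prop}
\begin{proof}
Put $\vec{q}=(\lambda_1,\lambda_0)$. By (\ref{eq:rho}) and symmetry, each of $\rho_1=\lambda_1$ and $\rho_2=\lambda_0$ is equivalent to the optimality of $B_b$ at $\vec{q}$. Condition (\ref{eq:zero}) says that $g_{B_1}(\vec{q})\le g_{B_b}(\vec{q})$. If it holds, then $B_b$ is optimal at $\vec{q}$ by Lemma~\ref{lem:plan} and (\ref{eq:myopic}).

Conversely, suppose $B_b$ is optimal at $\vec{q}$. Then $\pi^*$ uses $B_b$ at all four corners. Since $B_b$ always leads to a corner, playing it forever is optimal from $\vec{q}$. Changing only the first action of this plan to $B_1$ leaves all later rewards unchanged, so $g_{B_1}(\vec{q})\le g_{B_b}(\vec{q})$.
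\end{proof}

For $\lambda_1=0.9$ and $R_l=2$, condition (\ref{eq:zero}) reads $\lambda_0\ge0.45$ if $R_h=3$, and $\lambda_0\ge0.81$ if $R_h=3.8$. Both agree with the experiments reported in \cite[Sec.~IV]{tang2012}.

Finally, it matters that the plan in Lemma~\ref{lem:plan} is held fixed. In \cite[Lemma~1]{tang2012}, the supremum $V_{B_1}$ is itself asserted to be affine in $p_2$.

\begin{prop}\label{prop:affine}
If $\beta>0$ and (\ref{eq:zero}) fails, then $V_{B_1}(p_1,\cdot)$ is not affine for some $p_1\in[0,1]$.
\end{prop}
\begin{proof}
Otherwise both sides of (\ref{eq:known}) are affine in $p_2$, so they agree at all beliefs. For $y\in[\lambda_0,\lambda_1]$ we have $V_{B_2}\le V_{B_b}$ at $(\lambda_1,y)$, by Lemma~\ref{lem:plan} and (\ref{eq:myopic}). Therefore
\[
V(\lambda_1,y)=V_{B_b}(\lambda_1,y)+\max\{0,(R_h-R_l)\lambda_1-R_ly\}.
\]
The first term is affine in $y$. The second has a kink at $y=(R_h-R_l)\lambda_1/R_l$, which lies strictly between $\lambda_0$ and $\lambda_1$. Then
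\[
V_{B_1}(1,p_2)=R_h+\beta V\bigl(\lambda_1,\lambda_0+(\lambda_1-\lambda_0)p_2\bigr)
\]
also has a kink, a contradiction.
\end{proof}

The expressions for $\rho_1$ and $\rho_2$ in \cite[Theorems~7 and~8]{tang2012} are separate from the structure theorem. Their derivation uses that affinity, and we make no claim about them.

\section{Conclusion}

We have obtained the threshold theorem of \cite{tang2012} from the identity (\ref{eq:key}) and the fact that closed intervals through a common point intersect in a closed interval. Lemmas~\ref{lem:plan} and~\ref{lem:interval} use neither the inequality $\lambda_0\le\lambda_1$ nor the equality of the two transition matrices. With the same rates $R_l$ and $R_h$, they hold for any two independent Gilbert-Elliott channels, once $\lams$ is read as the belief that follows state $\vec{s}$. Identical channels are needed only to make the four sides share two thresholds. With three or more channels, one must also compare actions that each reveal only part of the state, and it would be interesting to find an equally short argument there.

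\end{document}
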